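# Density of states correlations in the Lévy Rosenzweig–Porter model via one-site averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global density-of-states correlation function $R(\omega)$ of the complex Lévy–Rosenzweig–Porter ensemble throughout its non-ergodic phase $1<\gamma<\mu<2$, for smooth diagonal disorder with a finite moment of order $1/2$. Safonova, Lunkin and Feigel'man calculated this function by supersymmetry. We replace their functional integral by an ordinary integral over one diagonal entry, and we bound all errors. When the frequency and the level broadening are of the order of the miniband width $\Gamma_0$, we prove that $R-1$ is given by the frequency derivative of the mean logarithm of the level width. It follows that the published formula is incorrect: besides a factor of two, it lacks a term, and the inverse effective miniband width exceeds the mean local decay time. At frequencies of the order of the level spacing we prove the predicted GUE limit. The crossover at the Thouless energy is not proved here.

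## 1 Introduction

Rosenzweig–Porter (RP) matrices are among the simplest models with extended but non-ergodic eigenstates [2], and they serve as a testing ground for ideas about many-body localization. Their Lévy version [3] has off-diagonal entries of typical size $N^{-\gamma/\mu}$ with a power-law tail of index $\mu$. For $1<\gamma<\mu<2$, levels hybridize within a miniband whose width $\Gamma_0$ is far above the level spacing $\Delta$ and far below the bandwidth.

Lunkin and Tikhonov [4] used the cavity equation to find the correlations of the *local* density of states (DoS) in this phase. Safonova, Lunkin and Feigel'man [1] then treated the *global* DoS, extending the Gaussian calculation of Ref. [5]. They used a functional Hubbard–Stratonovich transformation, a saddle point in a space of functions of supervectors, and an integral over Efetov's manifold. Their results, Eqs. (34), (43) and (38) of [1], are

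$$R=1+\frac{\Delta}{\pi}\,\mathrm{Re}\Big\langle\frac1{-i\omega+2r\Gamma_\omega}\Big\rangle,\qquad \omega\gg E_{Th},\tag{1}$$

$$R\approx1+\frac{\Delta}{\pi\Gamma}-\frac{\Delta^2}{2\pi^2\omega^2}\Big(1-e^{-\omega^2/E_{Th}^2}\cos\frac{2\pi\omega}{\Delta}\Big),\qquad\omega\ll\Gamma_0 .\tag{2}$$

Here $r$ is a one-sided stable variable, $\Gamma_\omega$ solves a self-consistency equation, $1/\Gamma=\langle1/(2r\Gamma_0)\rangle$ and $E_{Th}^2=\Delta\Gamma/2\pi$. We know of no other derivation.

These statements cannot be proved as printed, because Eq. (1) and the value of $\Gamma$ are wrong. Under the assumptions of Sec. 2.1 we prove the following.

- **Theorem 1** gives the formula that replaces (1), for $\omega=O(\Gamma_0)$ and levels broadened by any fixed fraction of $\Gamma_0$. Its low-frequency limit gives the correct plateau in place of $\Delta/\pi\Gamma$.
- **Theorem 2** gives the leading, GUE, order of (2) for $\omega=O(\Delta)$, in the sense of integration against test functions.

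We do not prove the damping at $\omega\sim E_{Th}$, or the corrections of order $\Delta/\Gamma$ at $\omega\sim\Delta$.

The ingredients are classical. Averaging over a diagonal entry is due to Wegner [6], and the fractional moment bound to Aizenman and Molchanov [7]. Sums of fractional powers of Green functions come from the theory of Lévy matrices [8, 9], whose macroscopic fluctuations were found in Ref. [10]. An approximate relation between level correlations and local dynamics was proposed for disordered metals in Ref. [11].

For Theorem 2 we follow the strategy of Ref. [12], which combines a reverse heat flow with the Brézin–Hikami–Johansson kernel [13, 14]. General results on Gaussian perturbations [15, 16] and on Lévy matrices without diagonal disorder [17] are related, but we do not use them. Beyond textbook facts, we quote only that kernel and Kanter's representation of stable laws [18]. Neither is needed for Theorem 1.

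Sec. 2 fixes the ensemble and the notation. Sec. 3 reduces the covariance to one site and gives the distribution of the level width. Sec. 4 contains the two theorems, and Sec. 5 discusses them. Appendices A–F supply the estimates.

## 2 Definitions

### 2.1 The matrix ensemble

Fix $1<\gamma<\mu<2$ and $\sigma>0$, and put

$$\alpha=\mu/2,\qquad\epsilon=\sigma^\mu N^{-\gamma},\qquad\kappa=N\epsilon\to0 .$$

Angular brackets denote expectation. The variable $r>0$ is defined by $\langle e^{-tr}\rangle=e^{-t^\alpha}$. Its moments are $\langle r^q\rangle=\Gamma(1-q/\alpha)/\Gamma(1-q)$ for $q<\alpha$.

The $N\times N$ Hermitian matrix $H$ has independent entries on and above the diagonal. The off-diagonal entries have uniform phases independent of their moduli, and

$$\langle e^{-t|H_{jk}|^2}\rangle=e^{-\epsilon t^\alpha},\qquad\mathrm{Re}\,t\ge0 .\tag{3}$$

The diagonal entries $\zeta_j$ have a fixed density $p$. As in Appendix B of [1], there is no Lévy term on the diagonal. We assume that $p\in C^3$, that $p',p'',p'''$ are integrable, and that $\langle|\zeta|^{1/2}\rangle<\infty$. Gaussian and Cauchy densities qualify.

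Fix an energy $E$ with $p(E)>0$ and define

$$\Delta=\frac1{Np(E)},\qquad\Gamma_0^{\mu-1}=\frac{\epsilon}{\Delta}\,I\,\langle r^{1-\alpha}\rangle,\qquad I=\int_{\mathbb R}\frac{dx}{(x^2+1/4)^{\alpha}} .\tag{4}$$

This is the $\Gamma_0$ of [1, Eq. (22)]. As $N\to\infty$, we have $\Gamma_0\to0$ and $n:=\Gamma_0/\Delta\to\infty$. Constants $C$ never depend on $N$.

### 2.2 Global DoS correlation function and one-site identities

Let $G(z)=(z-H)^{-1}$ and $T=\mathrm{Tr}\,G$. The DoS with broadening $\eta>0$ is $\rho_\eta(x)=-\mathrm{Im}\,T(x+i\eta)/\pi N$, and

$$R_\eta(\omega)=\frac{\langle\rho_\eta(E+\omega/2)\,\rho_\eta(E-\omega/2)\rangle}{\langle\rho_\eta(E+\omega/2)\rangle\langle\rho_\eta(E-\omega/2)\rangle}.$$

The denominator removes the slow variation of the mean DoS, which [1] neglects. We write $\mathrm{Cov}(X,Y)=\langle XY\rangle-\langle X\rangle\langle Y\rangle$ and $\mathrm{sd}\,X=\mathrm{Cov}(X,\bar X)^{1/2}$.

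A superscript $(1)$ refers to the matrix with site 1 deleted, and $h=(H_{k1})_{k\ge2}$. Averages over $\zeta_1$, over $h$, and over both are written $\langle\cdot\rangle_\zeta$, $\langle\cdot\rangle_h$ and $\langle\cdot\rangle_1$. The function

$$\xi(z)=z-h^\dagger G^{(1)}(z)h$$

does not depend on $\zeta_1$. Schur's formula $\det(z-H)=(\xi-\zeta_1)\det(z-H^{(1)})$ gives

$$G_{11}=\frac1{\xi-\zeta_1},\qquad D:=T-T^{(1)}=\frac{\xi'}{\xi-\zeta_1}.\tag{5}$$

With $\eta=\mathrm{Im}\,z$, we have

$$|\xi'|\le1+\|G^{(1)}h\|^2=\frac{\mathrm{Im}\,\xi}{\eta},\qquad|D|\le\frac1{|\eta|}.\tag{6}$$

Finally, let $\hat p(t)=\langle e^{-it\zeta}\rangle$, which is $O((1+|t|)^{-3})$. For $\mathrm{Im}\,\xi>0$ put

$$m(\xi)=\Big\langle\frac1{\xi-\zeta}\Big\rangle_\zeta=-i\int_0^\infty\hat p(t)e^{it\xi}dt,\qquad m(\bar\xi)=\overline{m(\xi)} .\tag{7}$$

This function is bounded and Lipschitz in each half-plane, and $\mathrm{Im}\,m(E+i0)=-\pi p(E)$.

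## 3 One-site average and self-consistency equation

We need two estimates at $z=E+\Gamma_0u$, with $u$ fixed and non-real:

$$\xi(z)\to E\quad\text{in probability},\tag{8}$$

$$\mathrm{sd}\,\langle G_{11}(z)\rangle_1\le C\kappa\,n^{-1/2}.\tag{9}$$

They are proved in Appendices A and B. The second says that $G_{11}$, once averaged over its own row, hardly depends on the rest of the matrix.

**Proposition 1.** *Let $z_j=E+\Gamma_0u_j$, with $u_1,u_2$ fixed, and write $\xi_j=\xi(z_j)$ and $T_j=T(z_j)$. If $\mathrm{Im}\,u_1>0>\mathrm{Im}\,u_2$, then*

$$\mathrm{Cov}(T_1,T_2)=\frac{2\pi i}{\Delta}\Big\langle\frac{\xi_2'}{\xi_1-\xi_2}\Big\rangle+o(N/\Gamma_0).\tag{10}$$

*If both imaginary parts are positive, the covariance is $o(N/\Gamma_0)$.*

*Proof.* All sites are equivalent, and $T=D+T^{(1)}$. Therefore

$$\frac{\mathrm{Cov}(T_1,T_2)}N=\langle G_{11}(z_1)D(z_2)\rangle-\langle G_{11}(z_1)\rangle\langle D(z_2)\rangle+\mathrm{Cov}\big(\langle G_{11}(z_1)\rangle_1,T_2^{(1)}\big).$$

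*First term.* Partial fractions in (5) give the exact identity

$$\langle G_{11}(z_1)D(z_2)\rangle_\zeta=\xi_2'\,\frac{m(\xi_2)-m(\xi_1)}{\xi_1-\xi_2}.\tag{11}$$

In opposite half-planes, $|\xi_2'/(\xi_1-\xi_2)|\le C/\Gamma_0$ by (6). The difference $m(\xi_2)-m(\xi_1)$ is bounded and tends to $2\pi ip(E)$ in probability by (8). This yields the main term of (10).

In the same half-plane, (7) bounds the difference quotient in (11) by $C\min(1,1/\mathrm{Im}\,\xi_2)$. Then (11) is at most $C\min(1,|\mathrm{Im}\,\xi_2|)/\Gamma_0$ in modulus, and the mean of this bound is $o(1/\Gamma_0)$.

*Second term.* The same bound holds for $\langle D(z_2)\rangle_\zeta=\xi_2'm(\xi_2)$, and $\langle G_{11}\rangle$ is bounded. So this term is $o(1/\Gamma_0)$.

*Third term.* By (9), (6) and Cauchy–Schwarz, its contribution to the covariance is at most

$$C\kappa\sqrt{N/\Gamma_0}\,\big(\mathrm{sd}\,T_2+\sqrt{N/\Gamma_0}\big).$$

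Taking $z_2=\bar z_1$ first, we obtain a quadratic inequality which gives $\mathrm{sd}\,T\le C\sqrt{N/\Gamma_0}$. The contribution is therefore $O(\kappa N/\Gamma_0)$ in every case. ∎

It remains to find the law of $\xi_1-\xi_2$. By analyticity it will be enough to take $z_2=\bar z_1$, where this difference is $i$ times a positive level width. For $s>0$, define $g(s)>0$ by

$$g^\alpha=\frac{\langle(s+gr)^{1-\alpha}\rangle}{\langle r^{1-\alpha}\rangle}.\tag{12}$$

**Proposition 2.** *Equation (12) has a unique positive solution. Let $z=E+\Gamma_0u$, with $u$ fixed and $s=2\,\mathrm{Im}\,u>0$. Then $w=2\,\mathrm{Im}\,\xi(z)/\Gamma_0$ converges in law to $s+g(s)r$, and $\langle w^{1/2}\rangle\le C$.*

Equation (12), and the use of an imaginary frequency, are due to Ref. [4]. It is also the saddle-point equation of [1], with $\Gamma_\omega=\Gamma_0g(-i\omega/\Gamma_0)$. Appendix C gives a proof of Proposition 2, and Appendix D shows that $g(0+)=1$ and $g'>0$.

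## 4 Level correlation function: results and asymptotics

### 4.1 High frequencies $\omega\sim\Gamma_0$

**Theorem 1.** *Assume the conditions of Sec. 2.1. The function*

$$\mathcal K(s)=\frac{d}{ds}\big\langle\ln(s+g(s)r)\big\rangle=\Big\langle\frac{1+g'(s)\,r}{s+g(s)\,r}\Big\rangle,\qquad s>0,\tag{13}$$

*extends holomorphically to $\mathrm{Re}\,s>0$. If $N\to\infty$ with $s=(2\eta-i\omega)/\Gamma_0$ fixed in this half-plane, then*

$$R_\eta(\omega)=1+\frac{\Delta}{\pi\Gamma_0}\big[\mathrm{Re}\,\mathcal K(s)+o(1)\big].\tag{14}$$

*Proof.* For $\mathrm{Im}\,u_1>0>\mathrm{Im}\,u_2$, set

$$w=-i(\xi_1-\xi_2)/\Gamma_0,\qquad s=-i(u_1-u_2),\qquad\Lambda_N(u_1,u_2)=\langle\ln w\rangle .$$

By (6), $\mathrm{Re}\,w\ge\mathrm{Re}\,s>0$ and $|\partial_{u_j}\ln w|\le1/|\mathrm{Im}\,u_j|$. On the set $u_2=\bar u_1$, Proposition 2 gives $\Lambda_N\to\langle\ln(s+g(s)r)\rangle$, the moment bound supplying uniform integrability. Thus the functions $\Lambda_N$ are holomorphic and locally uniformly bounded.

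A holomorphic function of $(u_1,u_2)$ is determined by its values on $u_2=\bar u_1$. By Montel's theorem, $\Lambda_N$ therefore converges everywhere, together with its derivatives. The limit is invariant under common real shifts of $u_1$ and $u_2$ on that set, and hence everywhere. So it is a holomorphic function of $s$ alone, whose derivative extends $\mathcal K$.

Differentiating in $u_2$ gives $-\Gamma_0\langle\xi_2'/(\xi_1-\xi_2)\rangle\to i\mathcal K(s)$, and (10) becomes

$$\mathrm{Cov}(T_1,T_2)=\frac{2\pi}{\Delta\Gamma_0}\big[\mathcal K(s)+o(1)\big].\tag{15}$$

Now take $z_{1,2}=E\pm(\omega/2+i\eta)$. The covariance of the two densities is

$$\frac1{2\pi^2N^2}\,\mathrm{Re}\big[\mathrm{Cov}(T_1,T_2)-\mathrm{Cov}(T_1,\bar T_2)\big].$$

The second term is negligible by Proposition 1. Each mean density equals $-\langle\mathrm{Im}\,m(\xi)\rangle/\pi$ and tends to $p(E)$. This proves (14). ∎

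The limiting forms of $\mathcal K$ on the positive axis are derived in Appendix D:

$$\frac{\Gamma_0}{\Gamma_{\rm eff}}:=\mathcal K(0+)=\Gamma\Big(1+\frac2\mu\Big)+\frac{2(2-\mu)}{\mu^2\,\Gamma(3-2/\mu)},\tag{16}$$

$$\frac1s-\mathcal K(s)\sim\frac{(\mu-1)\,\Gamma^2(\mu/2)}{\Gamma(2-2/\mu)}\,s^{-\mu},\qquad s\to\infty .\tag{17}$$

Thus the plateau of $R-1$, obtained by taking $N\to\infty$ and then $s\downarrow0$, is $\Delta/\pi\Gamma_{\rm eff}$.

We can now compare with Ref. [1]. Broadening replaces $\omega$ by $\omega+2i\eta$ in (1). That formula therefore predicts (14) with $\langle(s+2gr)^{-1}\rangle$ in place of $\mathcal K$. But $g'>0$, so for every $s>0$

$$\mathcal K(s)>\mathcal K_{\rm loc}(s):=\Big\langle\frac1{s+gr}\Big\rangle>\Big\langle\frac1{s+2gr}\Big\rangle .\tag{18}$$

This disproves (1). By (16), the discrepancy persists on the plateau of (2). At $\mu=3/2$, for example, the three quantities in (18) tend to about $1.68$, $1.19$ and $0.60$ as $s\downarrow0$.

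### 4.2 Domain $\omega\sim\Delta$

**Theorem 2.** *Assume the conditions of Sec. 2.1. Let $E_j$ be the eigenvalues of $H$ and put $x_j=(E_j-E)/\Delta$. For every continuous $f$ of compact support in $\mathbb R^2$,*

$$\lim_{N\to\infty}\Big\langle\sum_{j\ne k}f(x_j,x_k)\Big\rangle=\iint f(x,y)\Big[1-\frac{\sin^2\pi(x-y)}{\pi^2(x-y)^2}\Big]dx\,dy .$$

*Proof.* Since $\gamma<\mu$, a typical off-diagonal entry is much larger than $\Delta$. This lets us split off a Gaussian part. Put $\tau=\ln N$, and let $H_{\rm GUE}$ be a GUE matrix with entries of unit variance. Appendix E constructs an independent Hermitian matrix $V$ with two properties:

(a) The total variation distance between the laws of $H$ and $V+\Delta\sqrt\tau\,H_{\rm GUE}$ tends to zero.

(b) Uniformly in $\mathrm{Im}\,z>0$,

$$\big\langle|N^{-1}\mathrm{Tr}(z-V)^{-1}-m(z)|\big\rangle\le C\big[\kappa^{1/2}+(N\,\mathrm{Im}\,z)^{-1/2}\big].\tag{19}$$

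Let $P$ be the characteristic polynomial of $(V-E)/\Delta$. Given $V$, the eigenvalues of $(V-E)/\Delta+\sqrt\tau H_{\rm GUE}$ form a determinantal process with kernel [14, Prop. 2.3 and Eq. (2.18)]

$$K(x,y)=\frac1{(2\pi i)^2\tau}\oint du\int dv\;\frac{P(v)}{P(u)}\,\frac{e^{[(v-y)^2-(u-x)^2]/2\tau}}{v-u}.\tag{20}$$

Here $u$ circles the zeros of $P$ counterclockwise, and $v$ runs up a vertical line disjoint from that contour. Appendix F deduces from (19) that, for a real constant $\nu$,

$$e^{\nu(x-y)}K(x,y)\to\frac{\sin\pi(x-y)}{\pi(x-y)}\tag{21}$$

locally uniformly, in probability. The exponential factor cancels in determinants. By Hadamard's inequality the Fredholm series for the Laplace functionals converge, so the point process converges in law to the sine process. By (a), so does $\{x_j\}$.

To pass to expectations we use the counting argument of Ref. [19]. Let $\mathcal N$ be the number of eigenvalues of $H$ in an interval $J$ with centre $x$, and let $\Pi$ be the corresponding spectral projection. Since $\Pi_{11}\le C|J|\,|\mathrm{Im}\,G_{11}(x+i|J|)|$, we have $\langle\Pi_{11}\rangle_\zeta\le C|J|$. Interlacing gives $\mathcal N-1\le\mathcal N^{(1)}$. Writing $\mathcal N=\sum_j\Pi_{jj}$ and iterating,

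$$\langle\mathcal N(\mathcal N-1)(\mathcal N-2)\rangle\le CN|J|\,\langle\mathcal N^{(1)}(\mathcal N^{(1)}-1)\rangle\le(CN|J|)^3 .$$

For $|J|=O(\Delta)$ this is bounded, so the pair sums are uniformly integrable. ∎

## 5 Discussion and Conclusions

The two inequalities in (18) have different origins. The second is a matter of normalization. Appendix C of [1] defines $\Gamma_\omega$ as the coefficient of $|S_R|^2$, whereas the main text uses it as the coefficient of $\psi^\dagger\psi=2|S_R|^2$. The later paper [20, Eq. (33)] has the normalization found here.

The first inequality is specific to heavy tails. Omitting $\xi_2'$ from (11) shows that $\sum_j\langle G_{jj}(z_1)G_{jj}(z_2)\rangle$ obeys (15) with $\mathcal K_{\rm loc}$ in place of $\mathcal K$. This confirms the local correlation function of [4] for the present ensemble. It is also all that survives if the saddle point is held fixed while differentiating in the sources, as is done in [1]. The term $g'r$ in (13) is the total covariance of distinct sites. At $\mu=2$, Eq. (12) gives $g\equiv1$ and this term disappears.

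There is a heuristic check, which we have not used in the proofs. Formally putting $s=-i\omega/\Gamma_0$ in (17) gives

$$R-1\simeq\frac{\epsilon\sqrt\pi}{|\Gamma(\frac{1-\mu}2)|}\Big(\frac2\omega\Big)^{\mu}.$$

Isolated pairs of levels give $R=\langle\omega(\omega^2-4|H_{12}|^2)^{-1/2}\,\mathbf 1_{2|H_{12}|<\omega}\rangle$, which has exactly this tail, including the coefficient.

Equation (17) also shows that $\mathcal K$ is not a rescaling of the Gaussian function $1/(s+1)$. The common scaling form found in Ref. [21] for RP models of finite variance therefore does not extend to $1<\mu<2$.

We expect (2) to hold with $\Gamma_{\rm eff}$ in place of $\Gamma$. This remains a conjecture, since our error bounds are too weak at $\omega\sim E_{Th}$.

## A Green function estimates

Let $\eta=\mathrm{Im}\,z>0$ and set $G^{(1)}_{11}=0$. The Schur and Ward identities read

$$G_{kk}-G^{(1)}_{kk}=\frac{G_{k1}G_{1k}}{G_{11}},\qquad\sum_l|G_{kl}|^2=\sum_l|G_{lk}|^2=\frac{|\mathrm{Im}\,G_{kk}|}{\eta}.\tag{22}$$

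We will use

$$\sum_k|G_{kk}-G^{(1)}_{kk}|\le\frac1\eta,\qquad\langle|G_{kk}|^q\rangle\le C_q\quad(0<q<1).\tag{23}$$

The first bound follows from (22). The second follows from $|G_{11}|\le|\mathrm{Re}\,\xi-\zeta_1|^{-1}$ and the boundedness of $p$, and it holds for minors too. We also use

$$x^q=\frac q{\Gamma(1-q)}\int_0^\infty(1-e^{-tx})\frac{dt}{t^{1+q}},\qquad\mathrm{Re}\,x\ge0,\quad0<q<1.\tag{24}$$

The next lemma controls the off-diagonal terms that the cavity method discards.

**Lemma 1.** *Let $B$ be a fixed matrix with $A=(B+B^\dagger)/2$ positive definite. Let the $h_k$ be independent and rotation invariant, each with a law at most twice that of $H_{12}$ as a measure. Then, for $t>0$,*

$$\Big|\big\langle e^{-th^\dagger Bh}\big\rangle-\big\langle e^{-t\sum_kB_{kk}|h_k|^2}\big\rangle\Big|\le Ct^\alpha\mathcal E,\qquad\mathcal E^2=\epsilon^2\sum_{k,l}|B_{kl}|^2(A_{kk}A_{ll})^{\alpha-1}.$$

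*Proof.* Put $O=\sum_{k\ne l}\bar h_kB_{kl}h_l$ and $Q_x=\sum_kB_{kk}|h_k|^2+xO$ for $0\le x\le1$. Since $Q_x=(1-x)Q_0+xh^\dagger Bh$, we have $\mathrm{Re}\,Q_x\ge(1-x)\sum_kA_{kk}|h_k|^2$.

The phase average of $|O|^2$ is $\sum_{k\ne l}|B_{kl}|^2|h_k|^2|h_l|^2$. Differentiating (3) gives $\langle|h_k|^2e^{-c|h_k|^2}\rangle\le2\epsilon c^{\alpha-1}$. Hence

$$\langle|\partial_xe^{-tQ_x}|\rangle\le t\Big\langle|O|^2e^{-2t(1-x)\sum_kA_{kk}|h_k|^2}\Big\rangle^{1/2}\le Ct^\alpha(1-x)^{\alpha-1}\mathcal E .$$

Integrate over $x$. ∎

Apply the lemma to $B=iG^{(1)}$. The inequality $2(A_{kk}A_{ll})^{\alpha-1}\le A_{kk}^{2\alpha-2}+A_{ll}^{2\alpha-2}$ and the Ward identity give $\mathcal E^2\le\epsilon^2\eta^{-1}\sum_kA_{kk}^{2\alpha-1}$. Define $Z=\epsilon\sum_k(iG_{kk})^\alpha$. Since $0<2\alpha-1<1$, Eqs. (3) and (23) yield

$$\langle e^{it(\xi-z)}\rangle_h=e^{-t^\alpha Z^{(1)}}+O(t^\alpha\mathcal E),\qquad\langle\mathcal E^2\rangle\le\frac{C\kappa^2}{N\eta}.\tag{25}$$

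For $N\eta\ge1$ it follows that $|1-\langle e^{it(\xi-z)}\rangle|\le C\min(1,\kappa t^\alpha)$. Take the real part of (24) with $q=1/2$ and $x=-i(\xi-z)$. As $|x|^{1/2}\le\sqrt2\,\mathrm{Re}\,x^{1/2}$, we get

$$\langle|\xi-z|^{1/2}\rangle\le C\kappa^{1/\mu}.\tag{26}$$

This proves (8).

## B Derivation of (9)

By conjugation we may assume $\mathrm{Im}\,u>0$. Put $v=\mathrm{sd}\,Z^{(1)}$ and $v_0=\kappa n^{-1/2}$. For $q=\alpha$ or $q=1$,

$$(iG_{11})^q=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}e^{it(\xi-\zeta_1)}dt .$$

By (25),

$$\langle(iG_{11})^q\rangle_1=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}\hat p(t)\,e^{itz-t^\alpha Z^{(1)}}dt+O(\mathcal E).$$

The integral is a uniformly Lipschitz function of $Z^{(1)}$ in the right half-plane. Consequently

$$\mathrm{sd}\,\langle(iG_{11})^q\rangle_1\le C(v+v_0).\tag{27}$$

It suffices to show that $v\le Cv_0$.

For $a,b$ in the closed right half-plane, $|a^\alpha-b^\alpha|\le C|a-b|\max(|a|,|b|)^{\alpha-1}\le C|a-b|^\alpha$. Write $\delta Z=Z-Z^{(1)}$ and $d_k=|G_{kk}|$. Then (22), (23) and concavity give two bounds:

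$$|\delta Z|\le C\epsilon N^{1-\alpha}\eta^{-\alpha}\le Cv_0,\qquad|\delta Z|\le C\epsilon\sum_k|G_{1k}G_{k1}|\,d_1^{-1}d_k^{\alpha-1}.\tag{28}$$

For $c=1-\alpha$ or $c=1$, use $d_1^{-c}d_k^{\alpha-1}\le d_1^{\alpha-1-c}+d_k^{\alpha-1-c}$, the symmetry $1\leftrightarrow k$, and the Ward identity. This gives

$$\Big\langle\sum_k|G_{1k}G_{k1}|\,d_1^{-c}d_k^{\alpha-1}\Big\rangle\le\frac2\eta\langle d_1^{\alpha-c}\rangle\le\frac C\eta .$$

For $c=1-\alpha$ the last step is (23). For $c=1$ it follows from $d_1^{\alpha-1}=|\xi-\zeta_1|^{1-\alpha}$, Eq. (26) and $\langle|\zeta|^{1/2}\rangle<\infty$. Hence $\langle(1+d_1^\alpha)|\delta Z|\rangle\le C\epsilon/\eta\le C\kappa/n$.

Now split the variance as in Proposition 1. With $X=(iG_{11})^\alpha$,

$$(\mathrm{sd}\,Z)^2=\kappa\,\mathrm{Cov}(X,\overline{\delta Z})+\kappa\,\mathrm{Cov}\big(\langle X\rangle_1,\overline{Z^{(1)}}\big)\le Cv_0^2+C\kappa(v+v_0)v .$$

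By (28), $v\le\mathrm{sd}\,Z+Cv_0$. Since $\kappa\to0$, we conclude that $v\le Cv_0$. Equation (27) with $q=1$ is then (9). ∎

## C Self-consistency equation and its solution

We prove Proposition 2. Set

$$a=i\Gamma_0(G-G^\dagger),\qquad\lambda=\epsilon\Gamma_0^{-\mu}=\frac1{nI\langle r^{1-\alpha}\rangle},\qquad Y=\lambda\sum_ka_{kk}^\alpha .$$

Then $0<a\le4/s$ as a matrix, and $w=s+\Gamma_0^{-2}h^\dagger a^{(1)}h$. A change of variable in (5) gives, for $q>1/2$,

$$\langle a_{11}^q\rangle_\zeta=\Gamma_0\,w^{1-q}\int\frac{p(\mathrm{Re}\,\xi-\Gamma_0wx)}{(x^2+1/4)^q}\,dx .\tag{29}$$

### C.1 Moment bounds

Let $M_j$ be the value of $\langle w^{1/2}\rangle$ for a $j\times j$ principal submatrix of $H$. Thus $M_1=s^{1/2}$. By (29), this submatrix has $\langle Y\rangle\le C\langle w^{1-\alpha}\rangle\le CM_j^{2-\mu}$.

Jensen's inequality for the phases of $h$, followed by (3), gives $\langle e^{-t(w-s)}\rangle_h\ge e^{-t^\alpha Y^{(1)}}$. By (24), $\langle(w-s)^{1/2}\rangle\le C\langle Y^{(1)}\rangle^{1/\mu}$. Therefore

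$$M_{j+1}\le s^{1/2}+CM_j^{(2-\mu)/\mu}.$$

The exponent is less than one, so $M_j\le C$ for all $j\le N$. Returning to (29), we obtain for both $H$ and $H^{(1)}$

$$\lambda\sum_k\langle a_{kk}^q\rangle\le C_q,\qquad1/2<q\le1 .\tag{30}$$

Put $\delta=n^{-1/2}$, and let $Y_<$ be the part of $Y$ from sites with $a_{kk}<\delta$. Choosing $q\in(1/2,\alpha)$ in (30) gives $\langle Y_<\rangle\le C\delta^{\alpha-q}\to0$. The same holds for $Y_<^{(1)}$.

### C.2 Derivation of the equation

Apply Lemma 1 to $B=a^{(1)}/\Gamma_0^2$. For pairs with $\min(a_{kk},a_{ll})<\delta$, use $|a_{kl}|^2\le a_{kk}a_{ll}$. With all quantities referring to the minor, this gives

$$\mathcal E^2\le\lambda^2\delta^{2\alpha-2}\,\mathrm{Tr}\,a^2+2Y_<Y .$$

The first term has mean $O(n^{-\alpha})$, by $a\le4/s$ and (30). Also $\langle(Y_<Y)^{1/2}\rangle\le\langle Y_<\rangle^{1/2}\langle Y\rangle^{1/2}\to0$. Hence

$$\langle e^{-tw}\rangle_h=e^{-ts}\big[e^{-t^\alpha Y^{(1)}}+O(t^\alpha\mathcal E)\big],\qquad\langle\mathcal E\rangle\to0 .\tag{31}$$

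For $y\ge0$ define

$$F(y)=\frac{\langle(s+y^{1/\alpha}r)^{1-\alpha}\rangle}{\langle r^{1-\alpha}\rangle}=\mathrm{const}\int_0^\infty(1-e^{-ts-t^\alpha y})\,t^{\alpha-2}dt .$$

For $q=\alpha$, the integral in (29) is bounded and tends to $Ip(E)$ in probability, by (8). The factor $w^{1-\alpha}$ is uniformly integrable, because $1-\alpha<1/2$. Combining (29) with (24) and (31), we find

$$N\lambda\langle a_{11}^\alpha\rangle_1-F(Y^{(1)})\to0\quad\text{in }L^1.\tag{32}$$

### C.3 Solution and self-averaging

The function $F$ is Lipschitz and concave, with $F(0)>0$ and $F(y)=o(y)$ at infinity. It has a unique fixed point $y_*$, and $y-F(y)$ has the sign of $y-y_*$. Thus $g=y_*^{1/\alpha}$ is the unique positive solution of (12).

To see that $Y$ concentrates at $y_*$, we test the equation against a function of $Y$, in the spirit of Ref. [22]. Let

$$\tilde Y=\lambda\sum_k\min(a_{kk}^\alpha,\delta^{\alpha-1}a_{kk}).$$

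Then $0\le Y-\tilde Y\le Y_<$. By (23), $|\tilde Y-\tilde Y^{(1)}|\le C\lambda\delta^{\alpha-1}\to0$ deterministically. With $\phi(y)=\tanh(y-y_*)$, symmetry and (32) give

$$\langle Y\phi(\tilde Y)\rangle=N\lambda\langle a_{11}^\alpha\,\phi(\tilde Y^{(1)})\rangle+o(1)=\langle F(\tilde Y^{(1)})\,\phi(\tilde Y^{(1)})\rangle+o(1).$$

The left side equals $\langle\tilde Y^{(1)}\phi(\tilde Y^{(1)})\rangle+o(1)$, because $y\phi(y)$ is Lipschitz. So the function $(y-F(y))\phi(y)$, evaluated at $\tilde Y^{(1)}$, has mean tending to zero. This function is nonnegative and bounded away from zero outside every neighbourhood of $y_*$.

Hence $\tilde Y^{(1)}$ and $Y^{(1)}$ tend to $y_*$ in probability. By (31), $\langle e^{-tw}\rangle\to e^{-ts-(tg)^\alpha}$, which is the Laplace transform of $s+gr$. ∎

## D Low and high frequency asymptotics

With $x=s/g$, Eq. (12) has the parametric solution

$$g^{\mu-1}=\frac{\langle(x+r)^{1-\alpha}\rangle}{\langle r^{1-\alpha}\rangle},\qquad s=xg,\qquad\frac{d\ln g}{dx}=\frac{1-\alpha}{2\alpha-1}\,\frac{\langle(x+r)^{-\alpha}\rangle}{\langle(x+r)^{1-\alpha}\rangle}>0 .$$

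Thus $g(s)$ is continuously differentiable on $[0,\infty)$, with $g(0)=1$ and $g'>0$. Equation (13) can be written as

$$\mathcal K=\mathcal K_{\rm loc}+\frac{g'}g\,(1-s\mathcal K_{\rm loc}).$$

At $s=0$ this equals

$$\langle r^{-1}\rangle+\frac{1-\alpha}{2\alpha-1}\,\frac{\langle r^{-\alpha}\rangle}{\langle r^{1-\alpha}\rangle}.$$

Inserting the moments of $r$ gives (16).

For large $s$, write $1-s\mathcal K=(1-sg'/g)(1-s\mathcal K_{\rm loc})$. The first factor is $(1+x\,d\ln g/dx)^{-1}$ and tends to $(2\alpha-1)/\alpha$. The second is

$$\int_0^\infty e^{-t}\big(1-e^{-(t/x)^\alpha}\big)dt\sim\Gamma(1+\alpha)\,x^{-\alpha}\sim\frac{\Gamma(1+\alpha)}{\langle r^{1-\alpha}\rangle}\,s^{1-\mu}.$$

This gives (17).

## E Gaussian component

### E.1 Construction of $V$

Put $\beta=\alpha/(1-\alpha)$. Kanter's representation [18] states that $r$ has the law of

$$\frac{\sin\alpha\varphi}{\sin\varphi}\Big(\frac{\sin(1-\alpha)\varphi}{\sin\varphi}\Big)^{1/\beta}\,\mathsf e^{-1/\beta},$$

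where $\varphi$ is uniform on $(0,\pi)$ and $\mathsf e$ is an independent standard exponential variable. By concavity of the sine, the two ratios are at least $\alpha$ and $1-\alpha$. So, given $\varphi$, the entry $H_{12}$ is a scale $b\ge\epsilon^{1/\mu}/C$ times a complex variable with density

$$f(x)=\frac\beta\pi\,|x|^{-2\beta-2}\exp(-|x|^{-2\beta}).$$

We need to split off a Gaussian of relative variance $\vartheta=\tau\Delta^2/b^2$. Since $\gamma<\mu$, we have $\vartheta\le N^{-c}$ for some $c>0$ and all large $N$, uniformly in $\varphi$. Fix an integer $k>2/c$, let $\mathcal L=\nabla^2/4$, and run the heat flow backwards as in Ref. [12]:

$$f_1=\sum_{j<k}\frac{(-\vartheta\mathcal L)^j}{j!}f .$$

Differentiating $e^{\vartheta\mathcal L}f_1$ in $\vartheta$ gives a telescoping sum, so $\|e^{\vartheta\mathcal L}f_1-f\|_1\le\vartheta^k\|\mathcal L^kf\|_1/k!$.

From the formula for $f$, we have $|\mathcal L^jf|\le C_j(1+|x|^{-(4\beta+2)j})f$. Hence $|f_1-f|\le C\vartheta^{1/2}f$ outside the disc $|x|<\vartheta^{1/(8\beta+4)}$. Inside the disc, $\int|f_1|=O(\vartheta^k)$, because $f$ vanishes faster than any power at the origin.

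Since $\int f_1=1$, deleting the disc and normalizing gives a radial probability density $f_2\le2f$ with $\|e^{\vartheta\mathcal L}f_2-f\|_1=o(N^{-2})$. Let $V$ have diagonal entries $\zeta_j$ and off-diagonal entries built with $f_2$ in place of $f$.

Adding $\Delta\sqrt\tau H_{\rm GUE}$ restores the law of each off-diagonal entry up to $o(N^{-2})$ in total variation. It changes the law of each diagonal entry by at most $\tau\Delta^2\|p''\|_1=o(N^{-1})$. Summing over the entries proves (a).

### E.2 Proof of (19)

Here all Green functions belong to $V$. Equations (5), (6), (22), (23), Lemma 1 and the bound on $\mathcal E$ in (25) still apply. For $\mathrm{Re}\,c\ge0$,

$$|1-\langle e^{-c|V_{12}|^2}\rangle|\le2\big\langle\min(2,|c|\,|H_{12}|^2)\big\rangle\le C\epsilon|c|^\alpha .$$

Lemma 1 and (7) therefore give

$$|\langle G_{11}\rangle_1-m(z)|\le C\min\Big(1,\ \epsilon\sum_k|G^{(1)}_{kk}|^\alpha+\mathcal E\Big).$$

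The $L^2$ norm of the right side is at most $C\theta$, where $\theta=\kappa^{1/2}+(N\eta)^{-1/2}$. For $U=T-Nm(z)$, the difference $U-D$ does not depend on the first row. Hence

$$\langle|U|^2\rangle=N\big\langle(G_{11}-m)\bar D\big\rangle+N\big\langle(\langle G_{11}\rangle_1-m)\,\overline{(U-D)}\big\rangle\le\frac{CN}\eta+CN\theta\,\langle|U|^2\rangle^{1/2},$$

where (11) and (6) bound the terms containing $D$. Thus $\langle|U|^2\rangle^{1/2}\le CN\theta$, which implies (19). ∎

## F Evaluation of the integral in Eq. (20)

Write $m_0=m(E+i0)/p(E)=\nu-i\pi$ and $u_0=-\tau m_0$. The sum of the residues in $u$ at the zeros of $P$ is an entire function of $v$, with Gaussian decay in vertical strips. We may therefore move $v$ to the line $\mathrm{Re}\,v=\mathrm{Re}\,u_0$.

Next replace the $u$ contour by the two lines $\mathrm{Im}\,u=\pm\pi\tau$. Compensating for the pole at $u=v$ adds the term

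$$\frac1{2\pi i\tau}\int_{\bar u_0}^{u_0}e^{[(v-y)^2-(v-x)^2]/2\tau}dv=e^{(y^2-x^2)/2\tau-\nu(x-y)}\,\frac{\sin\pi(x-y)}{\pi(x-y)}.$$

To obtain (21), it remains to show that the double integral over these straight lines tends to zero.

Let $S(u)=u^2/2\tau+\ln P(u)$ and $M=P'/P$. For bounded $x,y$, the integrand is at most

$$C\,\frac{e^{\mathrm{Re}\,S(v)-\mathrm{Re}\,S(u)+C|\mathrm{Re}\,u|/\tau}}{|u-v|}.$$

Reflecting $u$ and $v$ into the upper half-plane does not decrease this bound, so we consider only that half-plane. There

$$S'(u)=\frac{u-u_0}\tau+M(u)-m_0 .$$

By (19), and because $m$ is bounded and Lipschitz,

$$\langle|M(u)-m_0|\rangle\le C\big[\kappa^{1/2}+(\mathrm{Im}\,u)^{-1/2}+(|u|/N)^{1/4}\big].\tag{33}$$

Integrating over the horizontal line and the vertical half-line through $u_0$, define

$$\Xi=\int\frac{|M(u)-m_0|\,|du|}{(1+|u-u_0|/\sqrt\tau)^{3/2}}.$$

The three terms of (33) contribute $O(\sqrt{\kappa\tau})$, $O(1)$ and $O(\tau^{3/4}N^{-1/4})$ to $\langle\Xi\rangle$. For the middle term, note that the weight is $O(\tau^{-3/4})$ on the part $0<\mathrm{Im}\,u<\tau$. Thus $\langle\Xi\rangle\le C$.

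Put $u=u_0+\sqrt\tau\,t$ and $v=u_0+i\sqrt\tau\,t'$. Integrating $S'$ from $u_0$ gives

$$\mathrm{Re}\,[S(v)-S(u)]\le-\frac{t^2+t'^2}2+\Xi\big[(1+|t|)^{3/2}+(1+|t'|)^{3/2}\big].$$

Also $|u-v|=\sqrt\tau\,(t^2+t'^2)^{1/2}$, and $(t^2+t'^2)^{-1/2}$ is integrable at the origin. The double integral, including its prefactor $1/\tau$, is therefore at most $\tau^{-1/2}$ times a fixed, finite, increasing function of $\Xi$. It tends to zero in probability, uniformly for bounded $x,y$. This proves (21). ∎

## References

[1] E. Safonova, A. Lunkin and M. Feigel'man, *Density of states correlations in Lévy Rosenzweig-Porter model via supersymmetry approach*, SciPost Phys. **20**, 003 (2026), arXiv:2505.23903.

[2] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[3] G. Biroli and M. Tarzia, Phys. Rev. B **103**, 104205 (2021).

[4] A. V. Lunkin and K. S. Tikhonov, SciPost Phys. **19**, 015 (2025), arXiv:2410.14437.

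[5] M. A. Skvortsov, M. Amini and V. E. Kravtsov, Phys. Rev. B **106**, 054208 (2022).

[6] F. Wegner, Z. Phys. B **44**, 9 (1981).

[7] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[8] P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994).

[9] G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008).

[10] F. Benaych-Georges, A. Guionnet and C. Male, *Central limit theorems for linear statistics of heavy tailed random matrices*, arXiv:1301.0448.

[11] J. T. Chalker, I. V. Lerner and R. A. Smith, Phys. Rev. Lett. **77**, 554 (1996).

[12] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein and H.-T. Yau, Comm. Pure Appl. Math. **63**, 895 (2010).

[13] E. Brézin and S. Hikami, Nucl. Phys. B **479**, 697 (1996).

[14] K. Johansson, Commun. Math. Phys. **215**, 683 (2001), arXiv:math-ph/0006020.

[15] T. Claeys, T. Neuschel and M. Venker, *Boundaries of sine kernel universality for Gaussian perturbations of Hermitian matrices*, arXiv:1712.08432.

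[16] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, arXiv:1609.09011.

[17] A. Aggarwal, P. Lopatto and H.-T. Yau, J. Eur. Math. Soc. **23**, 3707 (2021).

[18] M. Kanter, Ann. Probab. **3**, 697 (1975).

[19] J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).

[20] E. Safonova, A. Lunkin and M. Feigel'man, *Analytical theory for anomalous diffusion in the Anderson model with heavy tails*, arXiv:2608.10868.

[21] V. Delapalme, L. F. Cugliandolo, A. K. Hartmann, M. Tarzia and D. Venturelli, *Level statistics in the fractal phase of generalized Rosenzweig–Porter models*, arXiv:2607.09444.

[22] S. Chatterjee, Probab. Theory Relat. Fields **138**, 305 (2007).
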